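\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\suc}{\mathbf{S}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\N}{\ \mathsf{N}}
\newcommand{\B}{\ \mathsf{B}}
\newcommand{\up}{{\uparrow}}
\newcommand{\ev}{\Downarrow}
\newcommand{\sla}{\mathrel{\triangleright}}
\newcommand{\rl}[1]{\ensuremath{\mathit{#1}}}
\newcommand{\ir}[3]{\dfrac{#2}{#3}\;\rl{#1}}

\title{A Short Proof of the Truth--Provability Coincidence\\
in Reflective Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effective arithmetic is expected to prove only part of what its
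semantics makes true. Ford's \emph{reflective grounded arithmetic} (RGA)
is an exception: a well-formed statement, open or closed, is provable
exactly when it evaluates to true, where evaluating a universal statement
means searching for a proof. This paper gives a short, self-contained
proof of that theorem for the full system. The proof uses one inductive
relation between terms and numbers, a version of the Kleene--Aczel slash.
The slash implies evaluation, evaluation implies provability, and
provability implies the slash. A replacement lemma in one variable does
the work of the original proof's theory of value congruence and
substitution stability. Soundness under hypotheses, consistency,
determinism, the disjunction and witness properties, and
$\omega$-soundness come from the same argument.
\end{abstract}

\section{Introduction}

Since G\"odel, truth and provability in arithmetic have been expected to
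come apart. Ford~\cite{ford-rga} showed that they agree in
\emph{reflective grounded arithmetic}, or RGA, a system with unrestricted
recursion and induction in which a statement is true when its evaluation
returns~$1$. The evaluator accepts a universal statement on finding an RGA
proof of its schematic instance.

That design makes completeness easy and soundness hard. A true universal
supplies only a proof of each instance, while the elimination rule needs
an evaluation of it. Ford overcomes this with an auxiliary ``witnessed''
semantics, supported by a long development of substitution, congruence
and simulation lemmas.

This paper keeps Ford's idea of recording a universal's instances
together with its provability, and shows that most of the supporting
development is unnecessary. It defines one relation $t\sla n$, the
\emph{slash}, and proves the cycle
\[
 t\sla n \quad\Longrightarrow\quad t\ev n
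 \quad\Longrightarrow\quad {}\vdash t=\num n
 \quad\Longrightarrow\quad t\sla n ,
\]
where $\ev$ is evaluation. Each arrow is one induction. Only two further
lemmas are needed: slash values are unique, and terms with the same value
can replace one another. The results obtained, all due to Ford, are these:

\begin{itemize}
\item \textbf{The coincidence.}
For every well-formed $t$, open or closed, $\vdash t$ iff $t\ev 1$, and
$\vdash t=\num n$ iff $t\ev n$ (Theorem~\ref{thm:main}). This is the
central theorem of~\cite{ford-rga}.
\item \textbf{Soundness and consistency.}
Derivations from hypotheses preserve grounded truth under substitution.
RGA is consistent, its evaluation is deterministic, and it is sound for
the semantics that reads a universal instance by instance.
\item \textbf{Constructive properties.}
A provable totality claim has a value, a provable disjunction has a
provable disjunct, and a refutable universal has a refutable numeral
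instance.
\end{itemize}

\paragraph{AI disclosure.}
This paper was written by an AI model. Unlike Ford's proofs, the proofs
here have not been machine-checked.

\paragraph{Relation to other papers.}
The definition of RGA comes from~\cite{ford-rga}, but no result of that
paper is assumed. Its theorems on expressive power,
$\omega$-incompleteness and the conditional are not treated here.

Section~\ref{sec:bg} recalls the slash, and Section~\ref{sec:sys} defines
RGA. Section~\ref{sec:meta} contains the proof in full, and
Section~\ref{sec:omega} adapts it to the $\omega$-semantics.
Section~\ref{sec:rel} compares it with earlier work, and
Section~\ref{sec:concl} concludes. Appendix~\ref{sec:app} matches the
definitions used here with the mechanized ones.

\section{Background}
\label{sec:bg}

Kleene's slash~\cite{kleene}, and Aczel's variant of it~\cite{aczel},
prove the disjunction and existence properties of intuitionistic
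arithmetic; see~\cite[Ch.~3, \S5]{tvd}. Aczel's slash resembles a truth
definition, except that a universal must be provable in addition to
having all its instances slashed, and an implication carries a similar
condition. One shows that slashed sentences are provable and that every
rule preserves the slash.

The usual slash is defined by recursion on formulas. That is unavailable
in RGA, where a formula can reduce to its own negation. But RGA has no
primitive implication, and it treats falsity as a second value, so every
clause can be made positive. The slash can then be defined as a least
fixed point, as truth is in Kripke's theory~\cite{kripke}.

\section{The RGA Formal System}
\label{sec:sys}

\subsection{Syntax}

\emph{Terms}, called well-formed terms in~\cite{ford-rga}, are given by
\[
 t ::= v_i \mid \bot \mid \num 0 \mid \suc t \mid t=t \mid \neg t
 \mid t\lor t \mid \lambda t \mid t\,t \mid \R \mid \A .
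\]
The $v_i$ are de Bruijn variables, $\R$ is the recursor, and $\A$ is the
universal quantifier. The numeral $\suc^n\num0$ is written $\num n$. The
forms $a\ne b$, $a\N$, $a\B$ and $a\land b$ abbreviate $\neg(a=b)$, $a=a$,
$a\lor\neg a$ and $\neg(\neg a\lor\neg b)$. Application associates to the
left. Every term is uniquely $e\,\vec u$, where the \emph{head} $e$ is not
an application and $\vec u$ is a possibly empty list of arguments.

Write $[x\mapsto a]t$ for capture-avoiding substitution for the free
variable $x$, write $b[a]$ for the $\beta$-contractum of $(\lambda b)\,a$,
and write $\up t$ for $t$ with every free index raised by one. An
\emph{instantiation} $\sigma$ is a finite composite of substitutions
$[x\mapsto a]$, with $a$ open or closed. As usual, substitution commutes
with $\beta$-contraction. Two other elementary facts will be used, in
which $\equiv$ is identity of terms.
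\begin{enumerate}
\item[(I1)] On a finite set of terms $t$, lifting is an instantiation:
rename $v_i$ to $v_{i+1}$, largest $i$ first. There is also an
instantiation $\tau_k$ with $\tau_k v_0\equiv\num k$ and
$\tau_k\up t\equiv t$: substitute $\num k$ for $v_0$, then rename
$v_{i+1}$ to $v_i$, smallest $i$ first.
\item[(I2)] Given $\sigma,x,p$, there are $z,q$ with
$\sigma[x\mapsto a]p\equiv[z\mapsto\sigma a]q$ for all $a$: take $z$ fresh
for $p$ and $\sigma$, and $q\equiv\sigma[x\mapsto z]p$.
\end{enumerate}

\subsection{Judgments and Proofs}

Put $\rho_0(g,h)\equiv g$ and
$\rho_{k+1}(g,h)\equiv h\,\num k\,(\R\,g\,h\,\num k)$. The \emph{head
steps} are
\[
 (\lambda b)\,a\,\vec u\leadsto b[a]\,\vec u,
 \qquad
 \R\,g\,h\,\num k\,\vec u\leadsto\rho_k(g,h)\,\vec u .
\]
In a judgment $\Gamma\vdash c$, the context $\Gamma$ is a finite set of
terms. Figures~\ref{fig:table} and~\ref{fig:rest} list all 42 rules. A
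term $c$ is \emph{provable}, written $\vdash c$, when
$\emptyset\vdash c$ is derivable.

\begin{figure}[ht]
\small
\[
\begin{array}{ll@{\qquad\quad}ll}
\rl{T{=}} & a\Leftrightarrow a=\num1 &
\rl{F{=}} & \neg a\Leftrightarrow a=\num0\\
\rl{\neg\neg} & a\Leftrightarrow\neg\neg a &
\rl{{=}refl} & a\N\Leftrightarrow a=a\\
\rl{{=}sym} & a=b\Rightarrow b=a &
\rl{{\ne}sym} & a\ne b\Rightarrow b\ne a\\
\rl{{=}TI} & a\N,\ b\N\Rightarrow(a=b)\B &
\rl{{=}TE} & (a=b)\B\Rightarrow(a\N)\land(b\N)\\[2pt]
\hline
\rl{{\lor}I_1} & a\Rightarrow a\lor b &
\rl{{\lor}E_2} & \neg(a\lor b)\Rightarrow\neg a\\
\rl{{\lor}I_2} & b\Rightarrow a\lor b &
\rl{{\lor}E_3} & \neg(a\lor b)\Rightarrow\neg b\\
\rl{{\lor}I_3} & \neg a,\ \neg b\Rightarrow\neg(a\lor b)\\[2pt]
\hline
\rl{0I} & {}\Rightarrow\num0\N &
\rl{\suc TI},\ \rl{\suc TE} & a\N\Leftrightarrow\suc a\N\\
\rl{\suc{\ne}0} & a\N\Rightarrow\suc a\ne\num0 &
\rl{\suc{\ne}I},\ \rl{\suc{\ne}E} & a\ne b\Leftrightarrow\suc a\ne\suc b\\
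\rl{\suc{=}E} & \suc a=\suc b\Rightarrow a=b\\[2pt]
\hline
\rl{\neg E} & \neg a,\ a\Rightarrow c &
\rl{\bot TE} & \bot\N\Rightarrow c
\end{array}
\]
\caption{The 26 \emph{table rules}, in four blocks. Premises stand left
of $\Rightarrow$, and $\Leftrightarrow$ denotes two rules. Premises and
conclusion share an arbitrary context $\Gamma$.}
\label{fig:table}
\end{figure}

\begin{figure}[ht]
\small
\begin{gather*}
\ir{hyp}{}{\Gamma,c\vdash c}\qquad
\ir{wk}{\Gamma\vdash c}{\Gamma,a\vdash c}\qquad
\ir{cut}{\Gamma\vdash a\quad\Gamma,a\vdash c}{\Gamma\vdash c}\qquad
\ir{sub}{\Gamma\vdash c}{[x\mapsto a]\Gamma\vdash[x\mapsto a]c}\\[1ex]
\ir{{\lor}E_1}{\Gamma\vdash a\lor b\quad\Gamma,a\vdash c\quad
  \Gamma,b\vdash c}{\Gamma\vdash c}\qquad
\ir{{=}subs}{\Gamma\vdash a=b\quad\Gamma\vdash[x\mapsto a]p}
  {\Gamma\vdash[x\mapsto b]p}\\[1ex]
\ir{ind}{\Gamma\vdash[x\mapsto\num0]c\quad
  \Gamma,\,x\N,\,c\vdash[x\mapsto\suc x]c\quad\Gamma\vdash a\N}
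  {\Gamma\vdash[x\mapsto a]c}
  \quad(x\text{ not free in }\Gamma)\\[1ex]
\ir{conv}{\Gamma\vdash c'}{\Gamma\vdash c}\quad\
\ir{convE}{\Gamma\vdash c}{\Gamma\vdash c'}\quad\
\ir{\neg convE}{\Gamma\vdash\neg c}{\Gamma\vdash\neg c'}\quad\
\ir{conv{=}}{\Gamma\vdash c'\N}{\Gamma\vdash c=c'}
  \quad(\text{each for }c\leadsto c')\\[1ex]
\ir{\R\suc{=}}{\Gamma\vdash m\N\quad\Gamma\vdash h\,m\,(\R\,g\,h\,m)\N}
  {\Gamma\vdash\R\,g\,h\,(\suc m)=h\,m\,(\R\,g\,h\,m)}\\[1ex]
\ir{\A I}{\up\Gamma,\,v_0\N\vdash(\up f)\,v_0}{\Gamma\vdash\A f}\qquad
\ir{\A E}{\Gamma\vdash\A f\quad\Gamma\vdash a\N}{\Gamma\vdash f\,a}\\[1ex]
\ir{\neg\A I}{\Gamma\vdash\neg(f\,a)\quad\Gamma\vdash a\N}
  {\Gamma\vdash\neg(\A f)}\qquad
\ir{\neg\A E}{\Gamma\vdash\neg(\A f)\quad
  \up\Gamma,\,v_0\N,\,\neg((\up f)\,v_0)\vdash\up c}{\Gamma\vdash c}
\end{gather*}
\caption{The other 16 rules.}
\label{fig:rest}
\end{figure}

\subsection{Operational Semantics and Grounded Truth}

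A \emph{result} $w$ is a natural number or one of the head shapes
$\lambda b$, $\R$, $\R\,g$, $\R\,g\,h$, $\A$. Evaluation $t\ev w$ is the
least relation, on open and closed terms alike, closed under these clauses.
\begin{enumerate}
\item[(E1)] $\num0\ev0$.
If $a\ev j$, then $\suc a\ev j+1$.
If $a\ev j$ and $j\le1$, then $\neg a\ev1-j$.\\
If $a\ev j$ and $b\ev k$, then $(a=b)\ev1$ when $j=k$, and $(a=b)\ev0$
otherwise.\\
If $a\ev1$ or $b\ev1$, then $a\lor b\ev1$.
If $a\ev0$ and $b\ev0$, then $a\lor b\ev0$.
\item[(E2)] $\lambda b$, $\R$ and $\A$ evaluate to themselves. If $t\ev w$
and $w$ is $\R$ or $\R\,g$, then $t\,a\ev w\,a$.
\item[(E3)] If $t\ev\lambda b$ and $b[a]\ev w$, then $t\,a\ev w$.
\item[(E4)] If $t\ev\R\,g\,h$, $m\ev k$ and $\rho_k(g,h)\ev w$, then
$t\,m\ev w$.
\item[(E5)] If $t\ev\A$ and $v_0\N\vdash(\up f)\,v_0$, then $t\,f\ev1$.
\item[(E6)] If $t\ev\A$ and $\vdash\neg(f\,\num k)$ for some $k$, then
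$t\,f\ev0$.
\end{enumerate}
A term is \emph{grounded-true} when it evaluates to $1$. In the notation
of~\cite{ford-rga}, $t\ev n$ says that $t\ev_s n$ for some step index $s$
(Appendix~\ref{sec:app}).

\section{Core Metatheory}
\label{sec:meta}

This section proves the three arrows of the cycle
(Theorem~\ref{thm:complete}, Lemma~\ref{lem:eval} and
Theorem~\ref{thm:sound}) and then draws the consequences.

\subsection{Completeness}

\begin{thm}[completeness]
\label{thm:complete}
If $t\ev n$, then $\vdash t=\num n$.
\end{thm}

\begin{proof}
Write $t\preceq t'$ when, for all $\vec u$ and $n$,
$\vdash t'\,\vec u=\num n$ implies $\vdash t\,\vec u=\num n$. This is a
preorder, and $t\preceq t'$ implies $t\,a\preceq t'\,a$. It has three more
properties.
\begin{enumerate}
\item[(a)] If $\vdash a=b$, and $t'$ is $t$ with an occurrence of $a$
outside every $\lambda$ replaced by $b$, then $t\preceq t'$. Mark the
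occurrence with a fresh variable and use \rl{{=}sym} and \rl{{=}subs}.
\item[(b)] $t\preceq\num n$ iff $\vdash t=\num n$. One direction is (a).
The other uses $\vdash\num n=\num n$, which comes from \rl{0I} and
\rl{\suc TI}.
\item[(c)] If $t\leadsto t'$, then $t\preceq t'$. From
$\vdash t'\,\vec u=\num n$, the rules \rl{{=}sym} and \rl{{=}subs} give
$\vdash t'\,\vec u\N$. Then \rl{conv{=}} gives
$\vdash t\,\vec u=t'\,\vec u$, and \rl{{=}subs} gives
$\vdash t\,\vec u=\num n$.
\end{enumerate}
By (b) it suffices to show that $t\ev w$ implies $t\preceq w$, reading a
number as its numeral. Induct on the evaluation. Case (E2) is immediate,
and (E3) and (E4) are the chains
\[
 t\,a\preceq(\lambda b)\,a\preceq b[a]\preceq w,\qquad
 t\,m\preceq\R\,g\,h\,m\preceq\R\,g\,h\,\num k\preceq\rho_k(g,h)\preceq w.
\]
In (E5), \rl{\A I} and \rl{T{=}} give $t\,f\preceq\A f\preceq\num1$. In
(E6), \rl{\neg\A I} and \rl{F{=}} give $t\,f\preceq\A f\preceq\num0$.

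In (E1), the induction hypothesis, (b) and (a) allow each evaluated
operand to be replaced by its numeral. For $\num0$ and $\suc$ this gives
the required numeral. For the other operators, (b), \rl{T{=}} and
\rl{F{=}} leave these terms to be proved:
\[
 \num j=\num j,\quad \num j\ne\num k\ \ (j,k\text{ distinct}),\quad
 \neg\num0,\quad\neg\neg\num1,\quad\num1\lor b,\quad a\lor\num1,\quad
 \neg(\num0\lor\num0).
\]
The first was proved in (b). The second comes from \rl{\suc{\ne}0},
\rl{{\ne}sym} and repeated \rl{\suc{\ne}I}. The first also gives
$\vdash\num1$ and $\vdash\neg\num0$ by \rl{T{=}} and \rl{F{=}}, and the
rest follow by \rl{\neg\neg} and the three \rl{{\lor}I} rules.
\end{proof}

\subsection{The Slash}

\begin{defi}[the slash]
\label{def:slash}
The relation $t\sla n$ between terms and natural numbers is the least one
closed under these clauses.
\begin{enumerate}
\item[(S1)] The clauses (E1), with $\sla$ in place of $\ev$.
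\item[(S2)] If $b[a]\,\vec u\sla n$, then $(\lambda b)\,a\,\vec u\sla n$.
\item[(S3)] If $m\sla k$ and $\rho_k(g,h)\,\vec u\sla n$, then
$\R\,g\,h\,m\,\vec u\sla n$.
\item[(S4)] If $f\,\num k\sla1$ for every $k$, and $\vdash\A f$, then
$\A f\sla1$.
\item[(S5)] If $f\,\num k\sla0$ for some $k$, then $\A f\sla0$.
\end{enumerate}
A term $t$ is \emph{slashed} when $t\sla1$. The condition $\vdash\A f$ in
(S4) is the \emph{guard}.
\end{defi}

Derivability is already fixed and $\sla$ occurs only positively, so this
is an ordinary inductive definition. Its derivations are well-founded
trees, infinitely branching at (S4). The head of a term determines which
clauses can apply to it. None applies when the head is $\bot$ or a
variable.

\begin{lem}[the slash implies evaluation]
\label{lem:eval}
If $t\sla n$, then $t\ev n$. Hence every slashed term is provable.
\end{lem}

\begin{proof}
Induct on $t\sla n$. Case (S1) is (E1).

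Every clause that evaluates an application uses the function position
only through one of its results. So if every result of $s'$ is a result of
$s$, the same holds for $s'\,\vec u$ and $s\,\vec u$. By (E2) and (E3),
every result of $b[a]$ is a result of $(\lambda b)\,a$. By (E2) and (E4),
every result of $\rho_k(g,h)$ is a result of $\R\,g\,h\,m$ when $m\ev k$.
This settles (S2) and (S3).

In (S4), the guard gives $\vdash\A(\up f)$ by (I1) and \rl{sub}. Then
\rl{wk}, \rl{hyp} and \rl{\A E} give $v_0\N\vdash(\up f)\,v_0$, so (E5)
applies. In (S5), $f\,\num k\ev0$ gives $\vdash\neg(f\,\num k)$ by
Theorem~\ref{thm:complete} and \rl{F{=}}, so (E6) applies.

The last claim follows by Theorem~\ref{thm:complete} and \rl{T{=}}.
\end{proof}

The next lemma says that a term has at most one value, and that a term
with a value cannot serve as a function.

\begin{lem}[uniqueness]
\label{lem:unique}
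If $t\sla n$ and $t\,\vec r\sla n'$, then $\vec r$ is empty and $n'=n$.
\end{lem}

\begin{proof}
Induct on $t\sla n$, for all $\vec r$ and $n'$. The terms $t$ and
$t\,\vec r$ have the same head. So both derivations end in (S1), both in
(S2), both in (S3), or both in a quantifier clause.

Clause (S1) allows the head no arguments, so $\vec r$ is empty. By
induction, the two derivations agree on every operand that both evaluate,
and so they agree on $t$. (For $\lor$, a derivation of $0$ gives both
operands the value $0$, while a derivation of $1$ gives one of them the
value $1$.)

In (S2), apply the induction hypothesis to $b[a]\,\vec u\sla n$ and
$b[a]\,\vec u\,\vec r\sla n'$. In (S3), the induction hypothesis for $m$
shows that both derivations use the same $k$, and the one for
$\rho_k(g,h)\,\vec u$ finishes the case.

The quantifier clauses allow exactly one argument, so $\vec r$ is empty.
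If one derivation used (S4) and the other (S5), they would disagree on
some $f\,\num k$, against the induction hypothesis.
\end{proof}

\begin{lem}[replacement]
\label{lem:replace}
If $a\sla k$ and $a'\sla k$, then $[x\mapsto a]p\sla n$ iff
$[x\mapsto a']p\sla n$.
\end{lem}

\begin{proof}
Write $q^a$ for $[x\mapsto a]q$. By symmetry one direction suffices.
Induct on the derivation of $p^a\sla n$, for all $p$ at once.

Suppose the head of $p$ is $x$. Then $p^a\equiv a\,\vec r$ for some
$\vec r$. By Lemma~\ref{lem:unique}, $\vec r$ is empty and $n=k$. So
$p^{a'}\equiv a'\sla n$.

Otherwise, substituting for $x$ changes neither the outermost symbol of
the head of $p$ nor the number of its arguments. So $p$, $p^a$ and
$p^{a'}$ all have the shape required by the last clause of the derivation.
For $p$, that clause asks for values of certain terms $q$: operands in
(S1), the contractum with its arguments in (S2), $m$ and
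$\rho_j(g,h)\,\vec u$ in (S3), and instances $f\,\num j$ in (S4) and (S5).
Substitution commutes with forming these terms. So the clause asks about
$q^a$ for $p^a$ and about $q^{a'}$ for $p^{a'}$, and the induction
hypothesis carries each premise across.

The guard $\vdash p^a$ of (S4) remains. The equation $a=a'$ is slashed,
hence provable by Lemma~\ref{lem:eval}, and \rl{{=}subs} gives
$\vdash p^{a'}$.
\end{proof}

\subsection{Soundness}

\begin{thm}[soundness for the slash]
\label{thm:sound}
Let $\Gamma\vdash c$, and let $\sigma$ be an instantiation. If every
member of $\sigma\Gamma$ is slashed, then $\sigma c$ is slashed.
\end{thm}

\begin{proof}
Write $|t|$ for the unique $n$ with $t\sla n$, when there is one; thus
$|\num n|=n$. Induct on the derivation, for all $\sigma$ at once.

The first four groups of rules leave the context unchanged, and $\sigma$
maps each of their instances to another instance. For these it suffices to
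show that slashed premises give a slashed conclusion.

\emph{Table rules.} Only (S1) applies to terms built by $\suc$, $=$,
$\neg$ or $\lor$. This gives the following dictionary.
\begin{center}
\begin{tabular}{ll}
term & is slashed exactly when\\ \hline
$a$, \ $\neg\neg a$, \ $a=\num1$ & $|a|=1$\\
$\neg a$, \ $a=\num0$ & $|a|=0$\\
$a\N$ & $|a|$ is defined\\
$a=b$ & $|a|$ and $|b|$ are defined and equal\\
$a\ne b$ & $|a|$ and $|b|$ are defined and different\\
$(a=b)\B$, \ $(a\N)\land(b\N)$ & $|a|$ and $|b|$ are defined\\
$a\lor b$ & $|a|=1$ or $|b|=1$\\
$\neg(a\lor b)$ & $|a|=0$ and $|b|=0$
\end{tabular}
\end{center}
The first two blocks of Figure~\ref{fig:table} can be read off directly.
So can the third, since $|\suc a|$ is defined exactly when $|a|$ is, and
then equals $|a|+1$. The premises in the fourth block cannot all be
slashed, because values are unique and $\bot$ has none.

\emph{The four conversion rules.} Let $c\leadsto c'$. The only clause for
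$c$ is (S2), or (S3) with $m$ a numeral. So $c\sla n$ iff $c'\sla n$, and
the dictionary gives all four rules.

\emph{Rule \rl{\R\suc{=}}.} Let $|m|=k$ and $|h\,m\,(\R\,g\,h\,m)|=n$.
Lemma~\ref{lem:replace} gives $\rho_{k+1}(g,h)\sla n$. Since
$\suc m\sla k+1$, clause (S3) gives $\R\,g\,h\,(\suc m)\sla n$.

\emph{Rules \rl{\A E} and \rl{\neg\A I}.} Let $|a|=k$. By
Lemma~\ref{lem:replace}, $f\,a\sla n$ iff $f\,\num k\sla n$. If
$\A f\sla1$, this came from (S4), so $f\,a\sla1$. If $f\,a\sla0$, then
(S5) gives $\A f\sla0$.

For the other nine rules, fix $\sigma$ with every member of
$\sigma\Gamma$ slashed.

\emph{Rules \rl{hyp}, \rl{wk}, \rl{cut}, \rl{{\lor}E_1} and \rl{sub}.}
The first three are immediate. For \rl{{\lor}E_1}, one of $\sigma a$ and
$\sigma b$ is slashed; use that branch. For \rl{sub}, use the induction
hypothesis at $\sigma\circ[x\mapsto a]$.

\emph{Rule \rl{{=}subs}.} By (I2) and Lemma~\ref{lem:replace},
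\begin{equation}
\text{if }|\sigma a|=|\sigma b|\text{ and }\sigma[x\mapsto a]p
\text{ is slashed, then }\sigma[x\mapsto b]p\text{ is slashed.}
\tag{$*$}
\end{equation}

\emph{Rule \rl{ind}.} Each $\sigma[x\mapsto\num k]c$ is slashed, by
induction on $k$. The first premise gives the base. For the step, use the
second premise at $\sigma\circ[x\mapsto\num k]$. Since $x$ is not free in
$\Gamma$, its hypotheses become $\sigma\Gamma$, $\num k\N$ and
$\sigma[x\mapsto\num k]c$, all slashed. Its conclusion becomes
$\sigma[x\mapsto\num{k+1}]c$. Now take $k=|\sigma a|$, which exists by the
third premise, and apply $(*)$.

\emph{Rule \rl{\neg\A E}.} The first premise gives $\A(\sigma f)\sla0$, so
$(\sigma f)\,\num k\sla0$ for some $k$. Use the second premise at
$\sigma\circ\tau_k$, with $\tau_k$ from (I1). Its hypotheses become
$\sigma\Gamma$, $\num k\N$ and $\neg((\sigma f)\,\num k)$, all slashed.
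Its conclusion becomes $\sigma c$.

\emph{Rule \rl{\A I}.} For each $k$, the premise at $\sigma\circ\tau_k$
shows that $(\sigma f)\,\num k$ is slashed. For the guard, apply \rl{sub}
repeatedly to the derived judgment $\Gamma\vdash\A f$, obtaining
$\sigma\Gamma\vdash\A(\sigma f)$. The members of $\sigma\Gamma$ are
provable by Lemma~\ref{lem:eval}, so \rl{wk} and \rl{cut} remove them.
Now (S4) applies.
\end{proof}

\subsection{Truth and Provability Coincide}

\begin{thm}[{the coincidence; Ford~\cite[Theorem~4.8]{ford-rga}}]
\label{thm:main}
For every term $t$, open or closed, and every $n$,
\[
 \vdash t=\num n\quad\text{iff}\quad t\ev n\quad\text{iff}\quad t\sla n .
\]
In particular, $t$ is provable iff $t$ is grounded-true.
\end{thm}

\begin{proof}
If $\vdash t=\num n$, the equation is slashed by Theorem~\ref{thm:sound}
at the identity instantiation, so $t\sla n$. Lemma~\ref{lem:eval} and
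Theorem~\ref{thm:complete} close the cycle. For the last claim, take $n=1$
and use \rl{T{=}}.
\end{proof}

\begin{cor}[grounded soundness]
\label{cor:sound}
If $\Gamma\vdash c$ and an instantiation $\sigma$ makes every member of
$\Gamma$ grounded-true, then $\sigma c$ is grounded-true.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, this restates Theorem~\ref{thm:sound}.
\end{proof}

On a given judgment, a simultaneous substitution of closed terms can be
carried out one variable at a time. The corollary therefore includes both
of Ford's forms of soundness: for closing substitutions, and for
assignments, which substitute numerals and $\bot$.

\subsection{Consistency and Determinism}

\begin{cor}[consistency and constructive properties]
\label{cor:cons}
\leavevmode
\begin{enumerate}
\item No $c$ has both $\vdash c$ and $\vdash\neg c$.
\item If $\vdash t\N$, then $t\ev n$ for some $n$.
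\item If $\vdash a\lor b$, then $\vdash a$ or $\vdash b$.
\item If $\vdash\neg(\A f)$, then $\vdash\neg(f\,\num k)$ for some $k$.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, these are statements about the slash. The first
follows from Lemma~\ref{lem:unique}, and the others by inverting (S1) and
(S5).
\end{proof}

\begin{cor}[determinism]
Every term evaluates to at most one result, number or head shape.
\end{cor}

\begin{proof}
A term that is not an application has either only numerical results,
unique by Theorem~\ref{thm:main} and Lemma~\ref{lem:unique}, or only itself
as a result. For an application, induct on one evaluation. The induction
hypothesis fixes the result of the function position. That result selects
(E2), (E3), (E4) or the pair (E5), (E6), and the induction hypothesis fixes
the results in the remaining premises. If (E5) and (E6) both applied,
\rl{\A I} and \rl{\neg\A I} would contradict Corollary~\ref{cor:cons}(1).
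\end{proof}

\section{The \texorpdfstring{$\omega$}{omega}-Semantics}
\label{sec:omega}

Ford's relation $\ev^\omega$ is defined like $\ev$, with the derivability
premises of (E5) and (E6) replaced by ``$f\,\num k\ev^\omega1$ for every
$k$'' and ``$f\,\num k\ev^\omega0$ for some $k$''. Soundness for it is
what remains of the proof above when the guard is deleted.

\begin{thm}[$\omega$-soundness]
If $\Gamma\vdash c$ and $a\ev^\omega1$ for every $a\in\Gamma$, then
$c\ev^\omega1$.
\end{thm}

\begin{proof}
Let $\sla'$ be the slash without the guard. The proofs of
Lemmas~\ref{lem:unique} and~\ref{lem:replace} and of
Theorem~\ref{thm:sound} use guards and Lemma~\ref{lem:eval} only to
establish other guards, so these three results hold for $\sla'$. It remains
to see that $t\sla'n$ iff $t\ev^\omega n$.

The forward direction is proved like Lemma~\ref{lem:eval}, with the
quantifier cases now immediate. For the converse, follow the proof of
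Theorem~\ref{thm:complete}, with $t\preceq t'$ now meaning that
$t'\,\vec u\sla'n$ always implies $t\,\vec u\sla'n$. Property (a), for $a$
and $b$ with a common value, is replacement. It yields (b) in the form
``$t\preceq\num n$ iff $t\sla'n$''. Property (c) is (S2) and (S3). Cases
(E2)--(E4) are unchanged, and by (b) the other cases are clauses of
$\sla'$.
\end{proof}

\section{Related Work}
\label{sec:rel}

\subsection{The Original Proof}

To the author's knowledge, the only earlier proof of
Theorem~\ref{thm:main} is Ford's~\cite[Appendices A and~B]{ford-rga}. Four
ideas used here are his:
\begin{itemize}
\item an auxiliary inductive semantics in which a true universal carries
both a proof and its instances;
\item a soundness invariant that quantifies over open substitutions;
\item the use of completeness and cut at \rl{\A I};
\item quantification over argument lists in the completeness invariant.
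\end{itemize}
The table shows what becomes of the rest of his soundness argument.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.54\textwidth}p{0.38\textwidth}}
\textbf{In \cite{ford-rga}} & \textbf{Here}\\ \hline
Two mutually inductive, step-indexed witnessed judgments, with coded
proofs and refutations
 & One relation with one guard\\
Depth-indexed value congruence, its closure under lifting and $\beta$,
sequentialization, site extraction, transport of derivations, and
congruence simulation
 & Lemma~\ref{lem:replace}\\
Stability of official and witnessed evaluation under substitution
 & Not needed\\
Admissibility of simultaneous substitution, by two passes of renaming
 & Not needed: instantiations are iterations of \rl{sub}\\
Forward and reverse head-step simulations
 & Clauses (S2) and (S3), and one observation in Lemma~\ref{lem:eval}\\
Four notions of judgment truth, and a separate induction for the witness
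collapse
 & One invariant, and the cycle
\end{tabular}
\end{center}

The main saving is in the second and third rows. Ford's congruence relates
terms that differ by many pairs of equal-valued subterms. It must be
proved stable under lifting, which requires stability of evaluation. It
must then be taken apart one site at a time before \rl{{=}subs} can act on
a certificate. But each rule of RGA exchanges only one pair $a,a'$. With
that pair fixed, a free variable marks all the sites, ordinary
substitution tracks them through $\beta$-steps, and one use of
\rl{{=}subs} moves the guard.

\subsection{Slashes and Head Analysis}

Clause (S4) is the universal clause of Aczel's slash~\cite{aczel,tvd}, and
Ford's witnessed semantics can be read as a slash too. Smith~\cite{smith}
carried Kleene's slash to type theory. Stating the computation clauses
with an arbitrary argument list follows the inductive descriptions of
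normalizing $\lambda$-terms used by Joachimski and Matthes~\cite{jm}. The
split in Lemma~\ref{lem:replace}, on whether the marked variable is the
head, is familiar from proofs of context lemmas such as
Milner's~\cite{milner}. No theorem from these works is needed here.

\section{Conclusion}
\label{sec:concl}

The agreement of grounded truth with provability in RGA is a slash
argument. Provability enters the slash through a single guard, which must
be established in two places: by \rl{{=}subs} in the replacement lemma,
and by \rl{sub} and \rl{cut} at universal introduction. Without the guard,
the same induction proves soundness for the $\omega$-semantics.

\appendix
\section{The Definitions in Detail}
\label{sec:app}

Section~\ref{sec:sys} omits two features of the mechanized definitions
in~\cite{ford-rga}. Neither affects the results.

\paragraph{Step indices.}
Ford writes numerical results and head shapes as two judgments. Each
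clause has its premises at an index $s$ and its conclusion at $s+1$, and
the proof used in (E5) or (E6) must have code at most $s$. Erasing the
indices gives (E1)--(E6). Conversely, each clause has finitely many
premises and uses at most one proof. By induction, an evaluation by
(E1)--(E6) therefore holds at every sufficiently large index.

\paragraph{Ill-formed trees.}
Ford's datatype also contains trees outside the grammar, and his rules
carry side conditions that keep such trees out of conclusions. Inspection
of the rules then shows that a hypothesis used by \rl{hyp}, or discharged
by any rule, is well-formed. Lifting does not affect well-formedness, and
his \rl{sub} requires a well-formed context. So deleting all ill-formed
hypotheses from a derivation leaves a derivation by
Figures~\ref{fig:table} and~\ref{fig:rest}, possibly with repeated lines.
Evaluating a well-formed term involves only well-formed terms. Hence
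Theorem~\ref{thm:main} is Ford's theorem as he states it, and the
soundness results remain true when $\Gamma$ has additional, ill-formed
members.

\end{document}
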